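# An approximation algorithm for the partial covering 0–1 integer program with many violation budgets

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the partial covering 0–1 integer program (PCIP), up to $p$ covering constraints may be violated. Takazawa, Mizuno and Kitahara approximate it within $\max\{f,p+1\}$, where $f$ is the largest number of variables in a constraint. We ask what becomes of this ratio when the constraints form many groups, each with its own budget of at most $p$ violations. Standard methods give products such as $f(p+1)$.

Suppose that each variable occurs in at most $\gamma$ groups. For 0–1 coefficients, we give a randomized algorithm with ratio $\max\{f,(1+o(1))(p+\ln\gamma)\}$. For arbitrary nonnegative coefficients, the second term grows by a factor of at most $1.59$. Assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the first ratio is optimal up to a factor $1+\varepsilon$ whenever $f,p\ge K$ and $\varepsilon p\le\ln\gamma\le fp/K$, where $K$ depends only on $\varepsilon$.

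**keywords:** Approximation algorithms, Partial covering 0–1 integer program, Randomized rounding, Hardness of approximation.

## 1 Introduction

Let $M=\{1,\dots,m\}$ and $N=\{1,\dots,n\}$. Given $c_j\ge0$, $u_{ij}\ge0$ and $d_i>0$, the covering 0–1 integer program (CIP) asks for a 0–1 vector $\boldsymbol x$ of minimum cost with

$$\sum_{j\in N}u_{ij}x_j\ge d_i,\qquad\forall i\in M.\tag{1}$$

We call these constraints *rows*. The partial covering 0–1 integer program (PCIP) lets any $p$ rows be violated. A single budget gives no control over where the violations fall. We therefore take groups $G_1,\dots,G_g\subseteq M$, which may overlap, with integer budgets $p_1,\dots,p_g\ge0$. The grouped problem is

$$\text{GPCIP}\left|\begin{array}{lll}\min&\sum_{j\in N}c_jx_j\\ \text{s.t.}&\sum_{j\in N}u_{ij}x_j+d_it_i\ge d_i,&\forall i\in M,\\ &\sum_{i\in G_\ell}t_i\le p_\ell,&\forall\ell\in\{1,\dots,g\},\\ &x_j,\ t_i\in\{0,1\},&\forall j\in N,\ \forall i\in M.\end{array}\right.\tag{2}$$

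Let $N_\ell$ be the set of $j$ such that $u_{ij}>0$ for some $i\in G_\ell$, and define

$$f=\max_{i}|\{j\mid u_{ij}>0\}|,\qquad p=\max_\ell p_\ell,\qquad\gamma=\max_j|\{\ell\mid j\in N_\ell\}|.\tag{3}$$

In the *0–1 case*, $u_{ij}\in\{0,1\}$ and each $d_i$ is an integer. With one group, this is the partial set multi-cover problem.

Our algorithms are randomized. By an $\alpha$-approximation algorithm we mean one that runs in expected polynomial time and always returns a feasible solution of cost at most $\alpha$ times the optimum. Table 1 lists ratios for GPCIP and its special cases.

Table 1: GPCIP and its special cases

| Problems | Restrictions in GPCIP | Approximation ratios |
|---|---|---|
| GPCIP | – | $f(p+1)$ and $O((p+1)\log m)$ by scaling; (5) (this paper) |
| 0–1 case | $u_{ij}\in\{0,1\}$ | (4) (this paper) |
| PCIP | $g=1$ | $\max\{f,p+1\}$ [16] |
| CIP | $p=0$ | $f$ [7]; $O(\log m)$ [13] |
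| Partition set cover | $u_{ij}\in\{0,1\}$, $d_i=1$ | $O(f+\log g)$ [11]; $O(f+\log\gamma)$ [8] |

The ratio of Takazawa, Mizuno and Kitahara [16] is the maximum of $f$ and $p+1$, where one might expect their product. Our question is whether this survives when there are many budgets.

The direct approaches lose it. Scaling a fractional solution by $p+1$, as Ahmed and Xie [1] do for chance constraints, and then rounding it as a CIP gives the two products in Table 1. Solving the groups separately gives $\gamma\max\{f,p+1\}$. The relaxation used in [16] cannot avoid a product either. If each row of a CIP is replaced by a group of $p+1$ copies with budget $p$, the optimum is unchanged, but the value of that relaxation drops by a factor of $p+1$.

The closest earlier work treats unit demands: Bera et al. [5], Inamdar and Varadarajan [11], and Chekuri, Quanrud and Zhang [8]. There the number of satisfied rows is submodular, and the ratios do not depend on $p$. Submodularity fails already for $d_i=2$. For one group in the 0–1 case, Ran et al. [15] obtain a ratio of $\sqrt m$ times logarithmic factors, which can be smaller than $p+1$. We do not improve on the results for one group.

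### Contribution

We give an $\alpha$-approximation algorithm for GPCIP (Theorem 1). In the 0–1 case,

$$\alpha=\max\{f,\ p+\ln\gamma+O(\log(p+\ln\gamma+2))\}.\tag{4}$$

For arbitrary coefficients,

$$\alpha=\max\Big\{f,\ (1+o(1))\min\big\{1.59\,(p+\ln\gamma),\ (\sqrt p+\sqrt{\ln\gamma})^2\big\}\Big\},\tag{5}$$

where $o(1)$ refers to $p+\ln\gamma\to\infty$. Thus the ratio is exactly $f$, as for CIP, once $f$ exceeds the second term. The term $f$ can be dropped if $\gamma$ is replaced by $\sum_\ell|G_\ell|$ (Theorem 2).

We also prove that the sum $p+\ln\gamma$ is necessary, with both coefficients equal to 1, under the assumptions and in the range stated in the abstract (Theorem 3).

The algorithm rests on the following comparison. In the 0–1 case, a violated row of demand $d$ contains at most $d-1$ chosen variables. If each of them could settle the row outright with probability $1/d$, the row would stay unsettled with probability at least $1/e$. A group is therefore at most $e^{p+1}$ times as likely to fail as it is in an experiment with unit demands. Failure probabilities decay exponentially in the scale of the rounding, so this factor costs only an additive $p+1$.

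### Assumption and Notation

Without loss of generality,

- (2) is feasible, but has no feasible solution with $\boldsymbol x=\boldsymbol 0$,
- the data are rational, and $c_1\le\dots\le c_n$ are integers.

A set $S\subseteq N$ *violates* row $i$ if $\sum_{j\in S}u_{ij}<d_i$. It *fails* group $\ell$ if it violates more than $p_\ell$ rows of $G_\ell$, and it is *feasible* if it fails no group. We write $c(S)$ for its cost and $OPT$ for the optimal value.

A pair $(\kappa,\theta)$ is *admissible* if $\kappa\in(0,1)$ is rational and $\theta=-\ln(1-\kappa)$. In the 0–1 case, $(1,1)$ is also admissible. We fix an admissible pair and consider positive integers $\alpha$ with

$$\kappa(\alpha-2)\ge\theta(p+1)+\ln(16\gamma\alpha^5).\tag{6}$$

Since $\theta\ge\kappa$, (6) implies $\alpha\ge p+3$. It also implies $\kappa\alpha>5$, so it remains true when $\alpha$ increases. Let $\alpha_0$ be its least solution.

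## 2 Main algorithm

The algorithm consists of a main algorithm and a subalgorithm. The subalgorithm either rounds a fractional point or separates it, as in Carr et al. [7]. The main algorithm guesses the most expensive variable of an optimal solution, as in [9, 16], and runs the ellipsoid method.

In Section 3 we define two families of inequalities, (8) and (9), which we call *cuts*. Every cut has polynomial encoding length and holds for all feasible solutions of (2). That section also proves the following lemma.

**Lemma 1.** *Let $\alpha=\max\{f,\alpha_0\}$. Let $(\boldsymbol x,\boldsymbol t)\in[0,1]^N\times[0,1]^M$ be a rational point with $\sum_{i\in G_\ell}t_i\le p_\ell$ for all $\ell$. In expected polynomial time, the subalgorithm returns either a cut violated by $(\boldsymbol x,\boldsymbol t)$ or a feasible set. For each $j\in N$, the probability that it returns a set containing $j$ is at most $\min\{1,\alpha x_j\}$.*

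Guessing one variable turns this bound into a guarantee on the cost.

**Lemma 2.** *Suppose in addition that $x_h=1$, that $x_j=0$ for $j>h$, and that $\boldsymbol c^T\boldsymbol x\le C$. With probability at least $1/(2n)$, the subalgorithm returns a violated cut or a feasible set of cost at most $\alpha C$.*

*Proof.* Count the cost as zero when a cut is returned. We have $\boldsymbol c^T\boldsymbol x\le nc_h$. By Lemma 1, the expected cost is at most

$$\alpha\,\boldsymbol c^T\boldsymbol x-(\alpha-1)c_h\le\Big(1-\frac1{2n}\Big)\alpha C.$$

Markov's inequality gives the claim. □

Let $Q(h,C)$ be the polytope defined by all cuts and by the conditions on $(\boldsymbol x,\boldsymbol t)$ in Lemmas 1 and 2.

**The main algorithm**

**Input:** An instance of (2).

**Step 0:** Set $C^-=-1$, $C^+=c(N)$ and $\hat S=N$.

**Step 1:** If $C^+=C^-+1$, output $\hat S$ and stop. Otherwise set $C=\lfloor(C^-+C^+)/2\rfloor$.

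**Step 2:** For each $h\in N$, run the ellipsoid method on $Q(h,C)$. If a query point breaks a condition of Lemma 1 or 2, answer with that condition. Otherwise repeat the subalgorithm until it returns a cut or a set of cost at most $\alpha C$. Answer with the cut in the first case. In the second case, store the set as $\hat S$, set $C^+=C$ and go to Step 1.

**Step 3:** If all $n$ runs end without such a set, set $C^-=C$ and go to Step 1.

**Theorem 1.** *The main algorithm is a $\max\{f,\alpha_0\}$-approximation algorithm for GPCIP. Suitable admissible pairs give (4) in the 0–1 case and (5) in general.*

*Proof.* If every query is answered by a violated inequality, the ellipsoid method stops after polynomially many queries and certifies that $Q(h,C)$ is empty [10]. By Lemma 2, a query takes at most $2n$ calls in expectation. Hence the expected running time is polynomial.

If $OPT\le C$, an optimal solution lies in some $Q(h,C)$. So $C^-<OPT$ and $c(\hat S)\le\alpha C^+$ hold throughout. At the end $C^+\le OPT$, which proves the ratio.

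To estimate $\alpha_0$, write (6) as

$$\alpha\ge2+\frac\theta\kappa(p+1)+\frac1\kappa\ln(16\gamma\alpha^5).$$

The pair $(1,1)$ gives (4). For $\kappa=0.63$, both $\theta/\kappa$ and $1/\kappa$ are below $1.59$, which gives the first bound in (5).

For the second bound, let $L'=\ln\gamma+c'\ln(p+\ln\gamma+2)$ with a large absolute constant $c'$. Put $k_1=\lceil\sqrt{p+1}\rceil$, $k_2=\lceil\sqrt{L'}\rceil$ and $\kappa=k_2/(k_1+k_2)$. For $\alpha=(k_1+k_2)^2+2$ we have $\ln(16\gamma\alpha^5)\le L'$. Since $\theta/\kappa\le1/(1-\kappa)$, this $\alpha$ satisfies (6). □

## 3 Subalgorithm

For $A\subseteq N$, a row $i$ violated by $A$, and $j\notin A$, define

$$d_i(A)=d_i-\sum_{j'\in A}u_{ij'},\qquad a_{ij}(A)=\min\{1,\ u_{ij}/d_i(A)\}.\tag{7}$$

The first family of cuts consists of the knapsack cover inequalities [7], in the form used in [16]:

$$\sum_{j\notin A}a_{ij}(A)x_j\ge1-t_i.\tag{8}$$

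For the second family, let $V\subseteq G_\ell$ be a set of rows violated by $A$, with $k=|V|-p_\ell\ge1$. Let $a_j(A,V)$ be the sum of the $k$ largest numbers among $a_{ij}(A)$, $i\in V$. The cut is

$$\sum_{j\notin A}a_j(A,V)x_j\ge k.\tag{9}$$

For unit demands, these are covering inequalities of the type used in [5, 18]. For $k=1$, (9) is the standard disjunctive cut [3].

**Lemma 3.** *Every feasible solution of (2) satisfies (8) and (9).*

*Proof.* If a 0–1 vector $\boldsymbol x$ satisfies row $i$, then $\sum_{j\notin A}u_{ij}x_j\ge d_i(A)$. Truncating the coefficients at $d_i(A)$ preserves this inequality, so $\sum_{j\notin A}a_{ij}(A)x_j\ge1$. This proves (8). A feasible solution satisfies at least $k$ rows of $V$. Adding the inequality over $k$ such rows gives (9). □

Now fix $(\boldsymbol x,\boldsymbol t)$ as in Lemma 1. We use the following symbols:

- $A=\{j\mid\alpha x_j\ge1\}$ and $A'=\{j\mid f(p+1)x_j\ge1\}$.
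- $a_{ij}=a_{ij}(A)$.
- $s_j=\alpha x_j$ and $\pi_j=s_j-s_j(1-s_j)/\alpha$, for $j\notin A$.
- $V_\ell=\{i\in G_\ell\mid A\text{ violates }i\text{ and }t_i\ge1/(6\alpha)\}$.

These definitions give

$$(\alpha-1)x_j\le\pi_j\le s_j<1,\qquad1-\pi_j\le2(1-s_j),\qquad|V_\ell|\le6\alpha p.\tag{10}$$

Let $S$ consist of $A$ and of each $j\notin A$ independently with probability $\pi_j$. The next lemma is the only place where the 0–1 case differs from the general case.

**Lemma 4.** *If $S$ violates row $i$, then $\prod_{j\in S\setminus A}(1-\kappa a_{ij})\ge e^{-\theta}$.*

*Proof.* First let $\kappa=1-e^{-\theta}$. Convexity gives $1-\kappa a\ge e^{-\theta a}$ for $a\in[0,1]$. The claim follows because $\sum_{j\in S\setminus A}a_{ij}<1$.

In the 0–1 case with $\kappa=\theta=1$, put $d=d_i(A)$. At most $d-1$ factors equal $1-1/d$, and the others equal 1. Their product is at least $1/e$. □

We couple $S$ with an auxiliary experiment. Independently for each $j\notin A$, generate a Poisson process of *marks* $(\tau,\omega)\in[0,1]^2$ with intensity $\pi_j$. If $j$ has a mark, put it in $S$. Otherwise put it in $S$ with probability $1-(1-\pi_j)e^{\pi_j}$, which lies in $[0,1]$. Then $\Pr[j\notin S]=1-\pi_j$, as required.

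A mark $(\tau,\omega)$ of $j$ *erases*, at time $\tau$, every row $i$ violated by $A$ with $\kappa a_{ij}\ge\omega$. Let $V_\ell(\tau)$ be the set of rows of $V_\ell$ not erased by time $\tau$. The subalgorithm uses the marks only to look for a cut.

**The subalgorithm**

**Input:** $(\boldsymbol x,\boldsymbol t)$.

**Step 1:** If some cut (8) for the set $A$ or the set $A'$ is violated, return it.

**Step 2:** Draw $S$.

**Step 3:** For each $\ell$ such that $S$ violates more than $p_\ell$ rows of $V_\ell$, perform the following *test*. Let $B$ be the first $p_\ell+1$ of these rows. Draw the marks from their conditional distribution, given $S$ and given that no row of $B$ is erased. If (9) is violated for $A$ and one of the sets $V_\ell(\tau)$, $0\le\tau\le1$, return that cut.

**Step 4:** Return the union of $S$ and the sets $A'\cap N_\ell$ over all groups $\ell$ that $S$ fails.

The conditional distribution in Step 3 is explicit. Put $b_j=\kappa\max_{i\in B}a_{ij}$. Only variables $j\in S\setminus A$ receive marks, and they do so independently. The probability of $k$ marks is proportional to $e^{-\pi_j}(\pi_j(1-b_j))^k/k!$ for $k\ge1$, and to $e^{-\pi_j}-1+\pi_j$ for $k=0$. The marks are uniform on $[0,1]\times(b_j,1]$.

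The expected number of marks of $j$ is at most 1. Only the order of the marks, and the positions of their heights $\omega$ among the numbers $\kappa a_{ij}$, matter. Hence Step 3 can be carried out exactly in expected polynomial time.

The next lemma is the central estimate. Its first half is the Poisson clock argument of Calinescu et al. [6]. Its second half transfers the bound from erased rows to satisfied rows.

**Lemma 5.** *The probability that group $\ell$ is tested and its test finds no cut is at most*

$$|V_\ell|\,e^{\theta(p+1)-\kappa(\alpha-2)}.$$

*For any fixed $j_0\notin A$, the same bound holds conditionally on $j_0\notin S$.*

*Proof.* Conditioning on $j_0\notin S$ amounts to replacing $\pi_{j_0}$ by 0, and we treat both statements together. Let $P$ be the joint distribution of $S$ and the marks in the auxiliary experiment.

Call $V\subseteq V_\ell$ *good* if $|V|>p_\ell$ and $\boldsymbol x$ satisfies (9) for $A$ and $V$. Let $\mathcal E$ be the event that $V_\ell(\tau)$ is good for all $\tau\in[0,1]$. Define $Y(\tau)=|V_\ell(\tau)|-p_\ell$ if all sets up to time $\tau$ are good, and $Y(\tau)=0$ otherwise.

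Suppose that $V_\ell(\tau)=V$ and $Y(\tau)=k>0$. A new mark of $j$ decreases $Y$, on average over its height, by at least

$$\int_0^1\min\big\{k,\ |\{i\in V\mid\kappa a_{ij}\ge\omega\}|\big\}\,d\omega=\kappa\,a_j(A,V).$$

By (9) and (10), $\sum_j\pi_ja_j(A,V)\ge(\alpha-1)k$. Omitting $j_0$ loses at most $k$. Thus $\frac{d}{d\tau}\mathbb E\,Y(\tau)\le-\kappa(\alpha-2)\,\mathbb E\,Y(\tau)$, and

$$P(\mathcal E)\le\mathbb E\,Y(1)\le|V_\ell|\,e^{-\kappa(\alpha-2)}.\tag{11}$$

Next fix a value of $S$ that leads to a test. Let $\mathcal B$ be the event that no row of the corresponding set $B$ is erased. A variable outside $S$ has no marks. So the probability that $j\in S$ and that $j$ erases no row of $B$ is

$$e^{-\pi_jb_j}-(1-\pi_j)\ge\pi_j(1-b_j).$$

By independence and Lemma 4,

$$P(\mathcal B\mid S)\ge\prod_{j\in S\setminus A}(1-b_j)\ge\prod_{i\in B}\prod_{j\in S\setminus A}(1-\kappa a_{ij})\ge e^{-\theta(p+1)}.$$

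On $\mathcal B$, every set $V_\ell(\tau)$ has more than $p_\ell$ rows. The test therefore finds no cut with probability

$$P(\mathcal E\mid S,\mathcal B)\le e^{\theta(p+1)}P(\mathcal E\mid S).$$

Averaging over $S$ and using (11) completes the proof. □

A group may have arbitrarily many rows outside $V_\ell$. We control them using $\alpha\ge f$.

**Lemma 6.** *Suppose that Step 1 finds no cut, and fix $j_0\notin A$. Conditionally on $j_0\notin S$, the probability that $S$ violates a row of $G_\ell\setminus V_\ell$ is at most $6\alpha^3e^{-(\alpha-2)}$.*

*Proof.* Let $i\in G_\ell\setminus V_\ell$ be violated by $A$, so that $\alpha t_i<1/6$. Put $J=\{j\notin A\mid u_{ij}>0\}$. By (8),

$$\sum_{j\in J}a_{ij}s_j\ge\alpha-\alpha t_i.$$

Each term is less than 1, and $|J|\le f\le\alpha$. Since $\alpha$ is an integer, $|J|=\alpha$, and $1-a_{ij}s_j\le\alpha t_i$ for every $j\in J$.

In particular $a_{ij}>1/2$, so $A$ and any two members of $J$ satisfy row $i$. Also $1-\pi_j\le2\alpha t_i<1/e$ by (10). Fix $\alpha-1$ members of $J$ other than $j_0$. If $S$ violates row $i$, it misses at least $\alpha-2$ of them. This has probability at most

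$$\alpha(2\alpha t_i)^{\alpha-2}\le2\alpha^2t_i\,e^{-(\alpha-3)}.$$

Sum over $i$, using $\sum_{i\in G_\ell}t_i\le p\le\alpha$ and $2e<6$. □

*Proof of Lemma 1.* We may assume that Step 1 finds no cut.

**Feasibility.** If $A'$ violates row $i$, the left side of (8) for $A'$ is less than $1/(p+1)$. Hence $t_i>p/(p+1)\ge p_\ell/(p_\ell+1)$. So $G_\ell$ contains at most $p_\ell$ such rows, and $A'\cap N_\ell$ does not fail group $\ell$. The set returned in Step 4 is therefore feasible.

**Probabilities.** The bound is immediate if $j\in A$ or $j\notin A'$, so let $j\in A'\setminus A$. Then

$$s_j\ge\frac{\alpha}{f(p+1)}\ge\frac1{p+1}\ge\frac1\alpha.$$

Condition on $j\notin S$. If Step 4 is reached and $S$ fails group $\ell$, the event of Lemma 5 or that of Lemma 6 has occurred. We have $|V_\ell|\le6\alpha p\le2\alpha^3$. By (6), the probability of this is at most

$$8\alpha^3e^{\theta(p+1)-\kappa(\alpha-2)}\le\frac1{2\gamma\alpha^2}.$$

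At most $\gamma$ groups can add $j$. By (10), a set containing $j$ is returned with probability at most

$$\pi_j+\frac{1-\pi_j}{2\alpha^2}\le\pi_j+\frac{1-s_j}{\alpha^2}\le\pi_j+\frac{s_j(1-s_j)}{\alpha}=\alpha x_j.\qquad\square$$

The same analysis gives a ratio that does not involve $f$.

**Theorem 2.** *Let $\bar m=\sum_\ell|G_\ell|$, and let $\alpha$ be the least solution of (6) with $\bar m$ in place of $\gamma$. Then GPCIP has an $(\alpha+1)$-approximation algorithm. In the 0–1 case, its ratio is $p+\ln\bar m+O(\log(p+\ln\bar m+2))$.*

*Proof.* Redefine $V_\ell$ as the set of all rows of $G_\ell$ violated by $A$. Lemma 5 and the feasibility argument remain valid, since they use neither $\alpha\ge f$ nor the size of $V_\ell$.

By Lemma 5, the probability that $S$ is infeasible and no cut is returned is at most $1/(16\alpha^5)$. If $\boldsymbol c^T\boldsymbol x\le C$, Markov's inequality gives $\Pr[c(S)>(\alpha+1)C]\le\alpha/(\alpha+1)$. Step 4 adds nothing to a feasible $S$. So, with probability at least $1/(2\alpha+2)$, a call returns a cut or a feasible set of cost at most $(\alpha+1)C$. Run the main algorithm with this acceptance threshold. □

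## 4 Lower bound

In this section we build groups in which at least one row must be satisfied. Most rows have a large demand and account for the term $p$. The other rows have demand 1 and account for $\ln\gamma$. We use pairwise independence as Austrin and Mossel [2] do, and we reduce degrees by sampling, following Trevisan [17].

We need two published results. The first is an equivalent form of the Unique Games Conjecture (UGC), due to Khot and Regev [12]; see also [4]. An instance is a biregular bipartite graph $(U,W,E)$ with a permutation $\phi_{uv}$ of $\{1,\dots,R\}$ on each edge. A labeling satisfies $uv$ if $\phi_{uv}$ maps the label of $v\in W$ to that of $u\in U$.

**Fact 1.** *Under the UGC, for every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish the following cases.*

- *Yes: some labeling satisfies all edges incident to a set $W'\subseteq W$ with $|W'|\ge(1-\zeta)|W|$.*
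- *No: every labeling satisfies at most a $\zeta$ fraction of the edges.*

The second result concerns functions of $R$ independent coordinates. The *influence* of a coordinate is the expected variance over that coordinate when the others are fixed. Recall that two finitely valued random variables have maximal correlation less than 1 if the bipartite graph of their joint support is connected.

**Fact 2** (Mossel [14, Theorem 1.14]). *Let $Z_1,\dots,Z_k$ be finitely valued, and suppose that each has maximal correlation less than 1 with the tuple of the others. Take $R$ independent copies of $(Z_1,\dots,Z_k)$, and let $h_a$ be a $[0,1]$-valued function of the copies of $Z_a$. For every $\xi>0$ there is $\tau>0$, independent of $R$, such that the following hold when all influences are at most $\tau$.*

*(i) If the $Z_a$ are pairwise independent, then $\mathbb E\prod_ah_a\ge\prod_a\mathbb Eh_a-\xi$.*

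*(ii) If $k=2$, the maximal correlation is at most $\rho<1$, and $\mathbb Eh_1=\mathbb Eh_2=\mu$, then $\mathbb E\,h_1h_2\le\mu^{2/(1+\rho)}+\xi$.*

In (ii), the Gaussian quantity in Mossel's bound has been estimated by hypercontractivity.

Fix a rational $\varepsilon\in(0,1/10)$. Choose a rational $z\in(0,\varepsilon]$ such that

$$\mu^{2/(1+z)}-\mu^2\le\varepsilon^4z^2/3\qquad\text{for all }\mu\in[0,z].\tag{12}$$

Such a $z$ exists: for $\mu=zv$, the left side divided by $z^2$ tends to 0 uniformly in $v\in[0,1]$ as $z\to0$. Choose integers $d\ge3/\varepsilon^4$ and $F$ with $d/F=z$.

Let $K$ be sufficiently large in terms of $\varepsilon$, $z$ and $F$. Put $L=\ln\gamma$, and assume that $f,p\ge K$ and $\varepsilon p\le L\le fp/K$. Define

$$r=\lfloor(1-\varepsilon)p\rfloor,\qquad w=\lfloor(1-5\varepsilon)L/z\rfloor,\qquad b=\frac1{r-1+wz},\qquad\nu=\frac{\varepsilon zb}3.$$

A group has $q=rF+w$ *slots* for variables. They are divided into $r$ *blocks* of size $F$ and $w$ *singles*. Blocks and singles are both called *parts*. Each block is a row of demand $d$. The singles are divided among $\lceil w/f\rceil$ rows of demand 1, with at most $f$ in each. The budget is the number of rows minus one. Since $F\le f$ and $w/f\le\varepsilon p$, every row has at most $f$ slots and the budget is at most $p$.

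**Lemma 7.** *There is a distribution $D$ on $\{0,1\}^q$ with the following properties.*

*(a) Every vector in its support satisfies some row.*

*(b) All bits have the same mean $\beta\le zb+\nu$.*

*(c) The parts are pairwise independent, and each has maximal correlation less than 1 with the tuple of the others.*

*(d) Two bits in the same block have maximal correlation at most $z$.*

*Proof.* With probability $b^2$, activate every block, and activate each single independently with probability $z$. Otherwise activate exactly one part. In this second case, give each block overall probability $b(1-b)$ and each single overall probability $zb(1-b)$. These numbers sum to $1-b^2$.

A block is then active with probability $b$, and a single with probability $zb$. Two parts are both active with probability $b^2$, $zb^2$ or $z^2b^2$, according to their types. So the activations are pairwise independent.

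In each active block, independently set a uniformly random set of $d$ bits to 1. Set the active singles to 1 and all other bits to 0. Finally, change each 0 to 1 independently with probability $\nu$. This gives (a), (b) and pairwise independence. The support is closed upwards, so the bipartite support graphs in (c) are connected.

Before the last step, two bits of a block have correlation

$$\frac{(d-1)/(F-1)-zb}{1-zb}.$$

Its absolute value is at most $z$, because $b\le1/2$. Independent noise cannot increase it, which proves (d). □

Put $\delta_0=(1-\varepsilon^2)^r(1-z)^w$. Our choice of parameters gives

$$\delta_0\ge e^{-2\varepsilon^2p-(1-4\varepsilon)L}\ge\gamma^{-(1-2\varepsilon)}.\tag{13}$$

Taking $R$ independent samples from $D$ gives a string $y^a\in\{0,1\}^R$ for each slot $a$.

**Lemma 8.** *There is $\tau>0$, independent of $R$, with the following property. Let $H:\{0,1\}^R\to[0,1]$ have mean $\mu\le(1-\varepsilon)z$ and all influences at most $\tau$, under the product measure of bias $\beta$. Given the strings, select each slot $a$ independently with probability $H(y^a)$. Then all rows are violated with probability at least $\delta_0/2$.*

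*Proof.* We apply Fact 2 with $\xi=\min\{\varepsilon^4z^2/3,\ \delta_0/2\}$. Let $X$ be the number of selected slots in one block, so that $\mathbb EX\le(1-\varepsilon)d$. By Lemma 7(d), Fact 2(ii) and (12),

$$\operatorname{Var}X\le F\mu+F^2\big(\mu^{2/(1+z)}-\mu^2+\xi\big)\le\varepsilon^4d^2.$$

Chebyshev's inequality gives $\Pr[X\ge d]\le\varepsilon^2$.

For a block, let $h$ be the probability that $X<d$ given its strings. It has mean at least $1-\varepsilon^2$. It is 1-Lipschitz in each of the $F$ values $H(y^a)$, so its influences are at most $F^2\tau$. For a single $a$, let $h=1-H(y^a)$, which has mean at least $1-z$.

The required probability is the expected product of these functions. For small $\tau$, Lemma 7(c) and Fact 2(i) bound it from below by $\delta_0-\xi$. □

**Theorem 3.** *Assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $\varepsilon>0$ there is a $K$ with the following property. Fix integers $f,p,\gamma$ with*

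$$f,p\ge K,\qquad\varepsilon p\le\ln\gamma\le fp/K.$$

*Then the 0–1 case with unit costs and parameters at most $f,p,\gamma$ has no approximation algorithm with ratio $(1-\varepsilon)\max\{f,\ p+\ln\gamma\}$.*

*Proof.* Vertex cover in $f$-uniform hypergraphs is an instance with one group of budget 0. Under the UGC it is hard to approximate within any constant below $f$ [12]. It remains to produce a gap of $(1-9\varepsilon)(p+L)$ with the parameters above, since we may then decrease $\varepsilon$.

**Construction.** Choose finite sets $\Omega_1\subset\Omega$ with $|\Omega_1|/|\Omega|=\beta+\nu(1-\beta)$. Define a random map from bits to $\Omega$ as follows. The bit 1 becomes a uniform element of $\Omega_1$. The bit 0 does the same with probability $\nu$, and otherwise becomes a uniform element of $\Omega\setminus\Omega_1$. A bit of mean $\beta$ thus becomes uniform on $\Omega$.

Take an instance from Fact 1, with $\zeta\le\nu$ sufficiently small. The variables are the $n$ pairs $(v,\sigma)\in W\times\Omega^R$. A random group is generated in three steps.

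1. Choose $u\in U$ uniformly, and draw the strings $y^a$.
2. Apply the random map independently to every bit of every $y^a$, obtaining strings $\sigma^a$.
3. For each slot $a$, choose an independent uniform neighbor $v_a$ of $u$. Fill the slot with $(v_a,\sigma^a\circ\phi_{uv_a})$.

Each slot holds a uniformly distributed variable. Put $\delta=\varepsilon\delta_0/4$. We take $\Omega$ so large that a group repeats a variable with probability at most $\delta/100$.

**Yes case.** Select $(v,\sigma)$ if $v\notin W'$, or if the entry of $\sigma$ at the label of $v$ lies in $\Omega_1$. This selects at most $(zb+2\nu+\zeta)n\le(1+\varepsilon)zbn$ variables. Every slot whose string $y^a$ has a 1 at the label of $u$ is selected. By Lemma 7(a), every group without a repeated variable has a satisfied row.

**No case.** Let $S$ contain at most $(1-2\varepsilon)zn$ variables. Let $H_v(y)$ be the probability that $(v,\sigma)\in S$ when $\sigma$ is the random image of $y$. Let $H_u(y)$ be the average of $H_v(y\circ\phi_{uv})$ over the neighbors $v$ of $u$. Given $u$ and the strings, the slots lie in $S$ independently with probabilities $H_u(y^a)$.

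The average of $\mathbb EH_u$ over $u$ is $|S|/n$. By Markov's inequality, at least an $\varepsilon$ fraction of the vertices $u$ have $\mathbb EH_u\le(1-\varepsilon)z$.

The random map has maximal correlation $\rho<1$. It therefore contracts the degree-$k$ part of the Efron–Stein decomposition by a factor of at most $\rho^k$. Hence the influences of each $H_v$ sum to at most $C_0=\max_kk\rho^{2k}$.

Call $u$ *influential* if some coordinate of $H_u$ has influence above the $\tau$ of Lemma 8, and label $u$ by such a coordinate. By convexity of influence, the corresponding coordinate of $H_v$ has influence at least $\tau/2$ for at least a $\tau/2$ fraction of the neighbors $v$. Label each $v$ by a random one of its at most $2C_0/\tau$ coordinates of influence at least $\tau/2$, if it has any.

If an $\varepsilon/2$ fraction of $U$ were influential, this labeling would satisfy an expected fraction at least $\varepsilon\tau^2/(8C_0)$ of the edges. That is impossible for small $\zeta$. So Lemma 8 applies to at least an $\varepsilon/2$ fraction of $U$, and $S$ fails a random group with probability at least $\delta$.

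**Bounding the degrees.** Sample $T=\lceil8n/\delta\rceil$ independent groups. In the No case, Chernoff's bound shows that a fixed set of at most $(1-2\varepsilon)zn$ variables fails more than $\delta T/2$ of them, except with probability $e^{-n}$. This holds for all such sets at once, except with probability $(2/e)^n$.

A variable occurs in at most $9q/\delta$ sampled groups in expectation. We have $q\le(F/\varepsilon+1/z)L$ and $L\ge\varepsilon K$. By (13), $54q/\delta\le\gamma$ for large $K$. Thus a given variable of a given group occurs in $\gamma$ or more other groups with probability at most $2^{-\gamma}$.

Delete every group that repeats a variable or contains a variable occurring in more than $\gamma$ groups. The expected fraction deleted is at most $\delta/100+q2^{-\gamma}\le\delta/50$. With probability at least $24/25$, fewer than $\delta T/2$ groups are deleted.

The remaining instance has parameters at most $f,p,\gamma$. In the Yes case, $OPT\le(1+\varepsilon)zbn$. In the No case, $OPT>(1-2\varepsilon)zn$ with probability at least $9/10$. The ratio of these bounds is

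$$\frac{1-2\varepsilon}{1+\varepsilon}\,(r-1+wz)\ge(1-9\varepsilon)(p+L).\qquad\square$$

## 5 Conclusion

With many violation budgets, the product of $f$ and $p+1$ can still be avoided. For 0–1 coefficients we obtained the ratio $\max\{f,(1+o(1))(p+\ln\gamma)\}$. Under the assumptions and in the range of Theorem 3, it is asymptotically optimal.

For arbitrary coefficients, our upper and lower bounds in that range differ by a factor of at most $1.59+o(1)$. They agree asymptotically when one of $f$, $p$ and $\ln\gamma$ is much larger than the other two. We leave open whether the ratio for the 0–1 case can be attained for arbitrary coefficients.

## References

[1] S. Ahmed and W. Xie: Relaxations and approximations of chance constraints under finite distributions, *Mathematical Programming*, **170** (2018), 43–65.

[2] P. Austrin and E. Mossel: Approximation resistant predicates from pairwise independence, *Computational Complexity*, **18** (2009), 249–271.

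[3] E. Balas: Disjunctive programming, *Annals of Discrete Mathematics*, **5** (1979), 3–51.

[4] N. Bansal and S. Khot: Optimal long code test with one free bit, *Proceedings of FOCS* (2009), 453–462.

[5] S. K. Bera, S. Gupta, A. Kumar and S. Roy: Approximation algorithms for the partition vertex cover problem, *Theoretical Computer Science*, **555** (2014), 2–8.

[6] G. Calinescu, C. Chekuri, M. Pál and J. Vondrák: Maximizing a submodular set function subject to a matroid constraint, *Proceedings of IPCO* (2007), 182–196.

[7] R. D. Carr, L. Fleischer, V. J. Leung and C. A. Phillips: Strengthening integrality gaps for capacitated network design and covering problems, *Proceedings of SODA* (2000), 106–115.

[8] C. Chekuri, K. Quanrud and Z. Zhang: On approximating partial set cover and generalizations, arXiv:1907.04413 (2019).

[9] R. Gandhi, S. Khuller and A. Srinivasan: Approximation algorithms for partial covering problems, *Journal of Algorithms*, **53** (2004), 55–84.

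[10] M. Grötschel, L. Lovász and A. Schrijver: *Geometric Algorithms and Combinatorial Optimization*, Springer (1988).

[11] T. Inamdar and K. Varadarajan: On the partition set cover problem, arXiv:1809.06506 (2018).

[12] S. Khot and O. Regev: Vertex cover might be hard to approximate to within $2-\varepsilon$, *Journal of Computer and System Sciences*, **74** (2008), 335–349.

[13] S. G. Kolliopoulos and N. E. Young: Approximation algorithms for covering/packing integer programs, *Journal of Computer and System Sciences*, **71** (2005), 495–505.

[14] E. Mossel: Gaussian bounds for noise correlation of functions, *Geometric and Functional Analysis*, **19** (2010), 1713–1756.

[15] Y. Ran, Z. Zhang, S. Tang and D.-Z. Du: Breaking the $r_{\max}$ barrier: Enhanced approximation algorithms for partial set multicover problem, *INFORMS Journal on Computing*, **33** (2021), 774–784.

[16] Y. Takazawa, S. Mizuno and T. Kitahara: An approximation algorithm for the partial covering 0–1 integer program, manuscript, revised July 2017.

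[17] L. Trevisan: Non-approximability results for optimization problems on bounded degree instances, *Proceedings of STOC* (2001), 453–461.

[18] L. A. Wolsey: An analysis of the greedy algorithm for the submodular set covering problem, *Combinatorica*, **2** (1982), 385–393.
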